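# The trade-off between approximation and estimation error in smooth classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The excess error probability of any binary classification rule splits into an approximation error and an estimation error. We study the least worst-case estimation error of a possibly randomized rule whose worst-case approximation error is at most $b$. The feature density is bounded above and below on a $d$-dimensional cube, and the regression function has Hölder smoothness $\beta\ge1$. The weak margin condition holds with exponent $0<\alpha\le\min\{1,d/\beta\}$ and a large enough constant. Let $r_n=n^{-\kappa}$ be the minimax rate. For $b\le r_n$ the exact order is $\min\{1,(\log(er_n/b)/n)^\kappa\}$, and a kernel-type rule with two bandwidths attains it. Thus reducing the approximation error has only a logarithmic price. For $b$ between $r_n$ and a small constant there is a transition at the threshold of fast rates. The order is $n^{-1/2}b^{1-1/(2\kappa)}$ if $\kappa<1/2$, while it stays at $r_n$ if $\kappa>1/2$. For $\kappa=1/2$ this second range is settled up to a logarithm. We also obtain lower bounds at individual distributions and a consequence for majority voting.

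*AMS Classification:* 62H30, 62G20, 62C20.

*Key words and phrases:* lower bound, approximation error, estimation error, bias-variance trade-off, kernel rule, margin condition

## 1 Introduction

Let $X$ be a feature vector in $\mathbb R^d$ with distribution $\mu$, let $Y\in\{0,1\}$ be its label, and put
$$D(x)=\mathbb E\{2Y-1\mid X=x\}.$$
The error probability $L(g)=\mathbb P\{g(X)\ne Y\}$ takes its least value $L^*$ at the Bayes decision $g^*=\mathbb I_{\{D>0\}}$. A rule $g_n$ is a decision function that depends measurably on $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, and possibly on auxiliary randomness. Its *expected vote* is
$$v(x)=\mathbb E\{2g_n(x)-1\}.$$
With the convention $\operatorname{sign}0=-1$, it disagrees with $g^*$ at $x$ with probability
$$p(x)=\tfrac12\big(1-v(x)\operatorname{sign}D(x)\big).$$
By Theorem 2.2 in Devroye, Györfi and Lugosi [4],
$$\mathbb E\{L(g_n)\}-L^*=\int|D|\,p\,d\mu=I(g_n)+J(g_n),$$
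where
$$I(g_n)=\int_{\{\operatorname{sign}v\ne\operatorname{sign}D\}}|D|\,p\,d\mu,\qquad J(g_n)=\int_{\{\operatorname{sign}v=\operatorname{sign}D\}}|D|\,p\,d\mu .$$
The *approximation error* $I$ comes from the points where the rule is systematically wrong, and there $p\ge1/2$. The *estimation error* $J$ comes from the other points, where $p\le1/2$.

These two terms are the bias and the variance of Breiman [2]. For the naive kernel rule they are, apart from tie breaking, the two errors analyzed by Döring, Györfi and Walk [5], and the bandwidth trades one against the other. We ask which trade-offs are possible when all rules are allowed.

Section 2 gives the conditions and the main theorem. The upper bounds are proved in Section 3. Section 4 constructs the distributions used in the lower bounds. Section 5 finds the price of a small approximation error, and Section 6 limits the reduction of the estimation error. Section 7 concludes.

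## 2 Margin condition and rates

For $\beta\ge1$ let $r$ be the largest integer less than $\beta$. Write $[F]_\beta$ for the least constant with which all partial derivatives of $F$ of order $r$ are Hölder continuous with exponent $\beta-r$. In particular, $[F]_1$ is the Lipschitz constant. Let $\mathcal P$ be the class of distributions with the following properties.

– *Density.* $X$ has a density $f$ on $[-1,1]^d$ with $f_{min}\le f\le f_{max}$, where $0<f_{min}\le2^{-d}\le f_{max}$.

– *Smoothness.* $[D]_\beta\le C$ on $[-1,1]^d$.

– *Weak margin condition.* For all $t>0$,
$$\mathbb E\{|D(X)|\,\mathbb I_{\{|D(X)|\le t\}}\}\le c_0t^{1+\alpha}.\tag{1}$$

Throughout we assume that
$$0<\alpha\le1\le\beta,\qquad\alpha\beta\le d,\qquad c_0\ge c^*,\tag{2}$$
where $c^*=c^*(d,\alpha,\beta,C)$ is given by Lemma 2. A Lipschitz function that changes sign on the cube cannot satisfy (1) with $\alpha>1$. Put
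$$\kappa=\frac{\beta(1+\alpha)}{2\beta+d},\qquad r_n=n^{-\kappa}.$$

The margin condition goes back to Mammen and Tsybakov [13], and the form (1) to Kohler and Krzyżak [8]. Audibert and Tsybakov [1] identified $r_n$ as the minimax rate under a density lower bound, in the range $\alpha\beta\le d$. The rate is called fast if $\kappa>1/2$, that is, if $2\alpha\beta>d$. Such results concern the sum $I+J$.

Döring, Györfi and Walk [5] treated the two terms separately for the kernel rule with bandwidth $h$. For $\alpha=\beta=1$ their examples give an approximation error of order $h^2$ and an estimation error of order at least $1/(nh^d)$. So this rule pays a power of $1/I$ for a small approximation error.

Low [11] and Derumigny and Schmidt-Hieber [3] proved that a polynomial price is unavoidable for the usual bias and variance in the Gaussian white noise model. Friedman [6] argued that bias acts differently in classification, and Vigogna et al. [17] showed that it can vanish under a hard margin condition. Sun, Qiao and Cheng [16] obtained rates for a related measure of instability of plug-in rules. We know of no earlier lower bound on the trade-off between $I$ and $J$ over such smoothness classes that holds for all rules.

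Let $I^*(g_n)$ and $J^*(g_n)$ be the suprema of the two errors over $\mathcal P$, and define
$$\mathcal J_n(b)=\inf\{J^*(g_n):\ I^*(g_n)\le b\}.$$
Unless stated otherwise, constants depend only on the parameters of $\mathcal P$. The signs $\lesssim,\gtrsim,\asymp$ hide such constants, and $c>0$ may change from line to line.

**Theorem 1.** *Assume (2). There are $b_0>0$ and $n_0$ such that the following holds for $n\ge n_0$.*

*(a) If $0<b\le r_n$, then*
$$\mathcal J_n(b)\asymp\min\left\{1,\left(\frac{\log(er_n/b)}{n}\right)^{\kappa}\right\}.$$

*(b) If $r_n\le b\le b_0$, then*
$$\mathcal J_n(b)\asymp\begin{cases}r_n&\text{if }\kappa>1/2,\\ n^{-1/2}\,b^{\,1-1/(2\kappa)}&\text{if }\kappa<1/2,\end{cases}$$
*and $r_n/\log(eb/r_n)\lesssim\mathcal J_n(b)\lesssim r_n$ if $\kappa=1/2$.*

By (a), no rate-optimal rule has $I^*=o(r_n)$. However, $I^*$ can be pushed below any fixed power of $1/n$ at the price of a factor $(\log n)^\kappa$. By (b), in the case of fast rates even an approximation error of constant size $b_0$ does not reduce the order of the estimation error.

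## 3 Kernel classification

We first extend the naive kernel rule to higher smoothness in such a way that it remains a majority vote.

Let $\ell$ be the dimension of the space of polynomials of degree at most $r$. Take $\ell$ points of $(0,1)^d$ at which interpolation is uniquely solvable, and small closed cubes $Q_1,\dots,Q_\ell\subset[0,1]^d$ around them. For any nodes $u_l\in Q_l$ and any values in $[-1,1]$, the interpolating polynomial and its gradient are then bounded on $[-1,1]^d$ by a constant $\Lambda\ge1$. For $x\in[-1,1]^d$ and $0<h\le1$ put
$$Q_l(x,h)=x-h\operatorname{diag}(\operatorname{sign}x_1,\dots,\operatorname{sign}x_d)\,Q_l\subset[-1,1]^d .$$

Let $n\ge\ell$, and form $\ell$ disjoint blocks of $\lfloor n/\ell\rfloor$ observations. Let $N_l$ count the points of block $l$ in $Q_l(x,h)$, and put $N=\min_lN_l$. For $i\le N$ take the $i$-th such observation from each block and interpolate the $\ell$ values $2Y-1$. Divide the value of this polynomial at $x$ by $\Lambda$, and round it at random to $Z_i\in\{-1,1\}$, preserving the mean.

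Given $N$, the $Z_i$ are independent and identically distributed. Denote their mean by $\bar D_h(x)/\Lambda$ and put
$$D_{n,h}(x)=\frac{\Lambda}{N}\sum_{i=1}^NZ_i,$$
with the value $0$ if $N=0$. The rule $g_{n,h}$ follows the sign of $D_{n,h}$ and breaks ties by a fair coin. Let $v_h$ be its expected vote. For $\beta=1$ one can take $\ell=\Lambda=1$, which gives a naive kernel rule with a cubic window.

**Lemma 1.** *There is $c_1\ge1$ such that, uniformly over $\mathcal P$:*

*(i) $|\bar D_h-D|\le c_1h^\beta$, and within each orthant $\bar D_h$ has Lipschitz constant $\lesssim1/h$;*

*(ii) $\mathbb P\{|D_{n,h}(x)-\bar D_h(x)|\ge u\}\lesssim e^{-cnh^du^2}$ for all $u>0$;*

*(iii) $v_h(x)\operatorname{sign}\bar D_h(x)\gtrsim\min\{1,|\bar D_h(x)|\sqrt{nh^d}\}\cdot\min\{1,nh^d\}^{\ell}$.*

*Proof.* (i) The number $\bar D_h(x)$ is the expected value at $x$ of the polynomial that interpolates $D$ at independent nodes with laws $\mu(\cdot\mid Q_l(x,h))$. Interpolation reproduces the Taylor polynomial of $D$, which gives the first bound. Now move $x$ by $\delta\le h$ within an orthant. For fixed nodes the value changes by $\lesssim\delta/h$. By the density bounds, the law of the nodes changes by $\lesssim\delta/h$ in total variation.

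(ii) The $N_l$ are independent binomial variables with means $\asymp nh^d$, so $\mathbb P\{N\le cnh^d\}\le\ell e^{-cnh^d}$ for a small $c$. On the complementary event apply Hoeffding's inequality. Only $u\le2\Lambda$ has to be considered.

(iii) Consider the expected majority of $N$ independent signs with mean $\theta\ge0$. It vanishes at $\theta=0$, and for odd $N$ its derivative is
$$N\binom{N-1}{(N-1)/2}2^{-(N-1)}(1-\theta^2)^{(N-1)/2}.$$
For even $N\ge2$ it is the same function as for $N-1$. Hence it is $\gtrsim\min\{1,\theta\sqrt N\}$. Finally, the Paley–Zygmund inequality gives $\mathbb P\{N>cnh^d\}\gtrsim\min\{1,nh^d\}^\ell$. ∎

Applying (1) to the sets $\{2^it<|D|\le2^{i+1}t\}$, we get for $0<\sigma\le t$
$$\int_{\{|D|>t\}}|D|e^{-cD^2/\sigma^2}d\mu\lesssim t^{1+\alpha}e^{-ct^2/\sigma^2}\lesssim t^\alpha\sigma.\tag{3}$$

The first rule uses a wide window if its verdict is very clear, and a narrow window otherwise. Thresholds of logarithmic size are familiar from Lepskii's method [10]. Here they make the mistakes of the wide window too rare to change the sign of the expected vote.

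**Proposition 1.** *For large $n$ and every real $m\ge1$ there is a rule $g_n$ with*
$$I^*(g_n)\lesssim(nm)^{-\kappa},\qquad\sup_{\mathcal P}\big(\mathbb E\{L(g_n)\}-L^*\big)\lesssim\min\left\{1,\left(\frac{\log(em)}n\right)^\kappa\right\}.$$
*If $m\le n^{2\beta/d}$ is an integer, then the majority vote of $m$ independent copies of $g_n$, with fair tie breaking, has excess error probability $\lesssim(nm)^{-\kappa}$ on $\mathcal P$.*

*Proof.* With a large constant $K$ put
$$k=K\log(em),\qquad H=(k/n)^{1/(2\beta+d)},\qquad h=(nm)^{-1/(2\beta+d)}.$$
If $H>1$, take $g_n=g_{n,h}$. Otherwise put
$$g_n(x)=\begin{cases}\mathbb I_{\{D_{n,H}(x)>0\}}&\text{if }|D_{n,H}(x)|>2c_1H^\beta,\\ g_{n,h}(x)&\text{otherwise.}\end{cases}$$

Let $|D(x)|\ge2c_1h^\beta$. We have $h^\beta\sqrt{nh^d}=m^{-1/2}$ and $nh^d\ge1/m$, so Lemma 1 gives
$$v_h(x)\operatorname{sign}D(x)\gtrsim m^{-\ell-1/2}.$$
By the same lemma, the probability that the wide window is used and gives the wrong sign is $\lesssim e^{-ck}$. Hence, for $K$ large,
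$$v(x)\operatorname{sign}D(x)\ge\tfrac12|v_h(x)|>0.\tag{4}$$
Now (1) gives $I(g_n)\lesssim h^{\beta(1+\alpha)}=(nm)^{-\kappa}$.

The second bound is trivial if $H>1$. If $H\le1$ and $|D(x)|\ge6c_1H^\beta$, an error requires $|D_{n,H}(x)-\bar D_H(x)|\ge|D(x)|/2$. For $K$ large this yields
$$4p(x)\le e^{-cnH^dD(x)^2}.\tag{5}$$
By (1) and (3), the excess error probability is $\lesssim H^{\beta(1+\alpha)}$.

Finally let $m\le n^{2\beta/d}$, so that $nh^d\ge1$ and $H\le1$. The majority errs at $x$ with probability at most $(4p(x))^{m/2}$. Where (5) applies, this is at most $e^{-cD(x)^2/h^{2\beta}}$. For $2c_1h^\beta\le|D(x)|\le6c_1H^\beta$, Hoeffding's inequality, (4) and Lemma 1(iii) bound the probability by
$$e^{-mv(x)^2/2}\le e^{-cm}+e^{-cD(x)^2/h^{2\beta}}.$$
By (1) and (3), the excess error probability of the majority is
$$\lesssim h^{\beta(1+\alpha)}+e^{-cm}H^{\beta(1+\alpha)}\lesssim(nm)^{-\kappa}.\qquad∎$$

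The second rule compares $D_{n,h}$ with a rapidly oscillating threshold, so that only few points are close calls. This is a spatial version of the random thresholds of Impagliazzo et al. [7].

**Proposition 2.** *For $n^{-1/(2\beta+d)}\le h\le1$ there is a rule $g_n$ with*
$$I^*(g_n)\lesssim h^{\beta(1+\alpha)},\qquad J^*(g_n)\lesssim n^{-1/2}h^{\alpha\beta-d/2}.$$

*Proof.* Put $t=h^\beta$ and $\sigma=(nh^d)^{-1/2}\le t$. Partition $[-1,1]^d$ into cubic cells of side $\delta$, with $1/\delta$ an integer. The regression functions in $\mathcal P$ are uniformly Lipschitz. By this and Lemma 1(i), we can choose $\delta$ so that inside every cell $D$ varies by at most $t^2$ and $\bar D_h$ by at most $\sigma$, for all distributions in $\mathcal P$. Let
$$\zeta(x)=t\big(x_1/\delta-\lfloor x_1/\delta\rfloor\big),\qquad g_n(x)=\mathbb I_{\{D_{n,h}(x)>\zeta(x)\}}.$$

Put $t'=2(c_1+1)t$. On $\{|D|>t'\}$ we have $p\lesssim e^{-cD^2/\sigma^2}$, so by (3) this set contributes $\lesssim t^\alpha\sigma$ to $I+J$. Together with (1) this bounds $I$.

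On the domain of integration of $J$,
$$p=\min\{p,1-p\}\lesssim e^{-c(\bar D_h-\zeta)^2/\sigma^2}.$$
On each cell $\zeta$ is uniformly distributed over $[0,t]$ under Lebesgue measure. Therefore the right-hand side has average $\lesssim\sigma/t$ over the cell. The cells that meet $\{|D|\le t'\}$ thus contribute to $J$ at most a constant times
$$\frac\sigma t\left(\int_{\{|D|\le t'+t\}}|D|\,d\mu+t^2\right)\lesssim t^\alpha\sigma.\qquad∎$$

## 4 Least favorable distributions

Fix a rule and $\mu$, and write $v_D$ for the expected vote under the regression function $D$. For a complex-valued $\Delta\in L_2(\mu)$ that vanishes where $|D|>1/2$, put
$$v_{D+\Delta}(x)=\mathbb E_D\left\{(2g_n(x)-1)\prod_{i=1}^n\left(1+\frac{(2Y_i-1)\Delta(X_i)}{1+(2Y_i-1)D(X_i)}\right)\right\}.\tag{6}$$
If $D+\Delta$ is a regression function, the product is the likelihood ratio, so the notation is consistent. Each factor has second absolute moment $1+\int|\Delta|^2/(1-D^2)\,d\mu$. Hence
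$$|v_{D+\Delta}(x)|\le\exp\big(n\|\Delta\|^2_{L_2(\mu)}\big).\tag{7}$$
If $D+\Delta$ is a regression function, then Pinsker's inequality and the $\chi^2$ bound on the relative entropy give
$$|v_{D+\Delta}(x)-v_D(x)|\le2\sqrt n\,\|\Delta\|_{L_2(\mu)}.\tag{8}$$

Let $S_{z,s}$ be the closed ball with center $z$ and radius $s$, and let $\lambda$ be the Lebesgue measure. Put $V(y)=\|y\|^\beta$; by homogeneity $[V]_\beta<\infty$. A *profile* is a function on $\mathbb R^d$ that equals $V$ outside $S_{0,1}$. For a profile $F$ let
$$T_{z,s}F(y)=s^\beta(F-V)\big((y-z)/s\big),\qquad T_{z,0}F=0 .$$
Adding $T_{z,s}F$ to $V(\cdot-z)$ produces the rescaled copy $s^\beta F((\cdot-z)/s)$.

Choose $\rho\in(0,1/32]$, an integer $M$ and points $z_1,\dots,z_M\in S_{0,1/32}$ such that the balls $S_{z_i,2\rho}$ are disjoint and
$$M\rho^{d}=\rho^{\alpha\beta}.\tag{9}$$
This is possible with a small $\rho$, because $0<\alpha\beta\le d$. Fix the following functions.

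– $\chi$ is $C^\infty$ with values in $[0,1]$, equals $1$ on $S_{0,1/2}$ and vanishes outside $S_{0,1}$.

– $W$ equals $V(\cdot-z_i)$ on $S_{z_i,2\rho}$ for each $i$, and it is positive and $C^\infty$ off $\{z_1,\dots,z_M\}$.

– For $\nu=\pm1$, $G_\nu$ is $C^\infty$, equals $\nu$ on $S_{0,1/8}$, equals $V$ outside $S_{0,1/2}$, and has nonzero gradient at its zeros.

For $\|z\|\le1/16$ and $\|\xi\|\le1/32$ put
$$V_z=\chi V(\cdot-z)+(1-\chi)V,\qquad W_\xi=\chi W(\cdot-\xi)+(1-\chi)V .$$
From profiles $F_1,\dots,F_M$ and radii $s_i\in[0,\rho]$ we form the new profile
$$W_\xi+\sum_{i=1}^MT_{z_i+\xi,s_i}F_i.\tag{10}$$

Next we define a deformation $\Phi_\tau$, $0\le\tau\le4$, in which one copy of $G_\nu$ takes over the whole profile. It depends on $\xi$, on $\nu$, on an index $\iota$ and on the profiles $F_i$, $i\ne\iota$. With $z=z_\iota+\xi$ and $0\le s\le1$,
$$\begin{aligned}
\Phi_s&=W_\xi+T_{z,\rho}G_\nu+\sum_{i\ne\iota}T_{z_i+\xi,(1-s)\rho}F_i,\\
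\Phi_{1+s}&=(1-s)W_\xi+sV_z+T_{z,\rho}G_\nu,\\
\Phi_{2+s}&=V_{(1-s)z}+T_{(1-s)z,\,(1-s)\rho+s}G_\nu,\\
\Phi_{3+s}&=G_\nu .
\end{aligned}$$

We also need perturbations. For $\omega=(\theta_1,\theta_2,s,y)$ in $\Omega=[-2,2]^2\times[\beta+1,\beta+2]\times S_{0,1}$ put
$$\Delta_\omega(u)=\chi(u)\big(\theta_1\|u-y\|^s-\theta_2\big).$$
Then $|\Delta_\omega|\le2^{\beta+4}$, and the derivatives of $\Delta_\omega$ up to order $r+1$ are uniformly bounded. The map $\omega\mapsto\Delta_\omega$ is Lipschitz in the supremum norm.

The *basic profiles* are $V$, the functions $\Phi_\tau$ with $\tau\ge1$, and the functions $G_{-1}+\varepsilon\Delta_\omega$. Here $\varepsilon\le2^{-\beta-6}$ is a small positive constant. Let $\mathcal F$ consist of all profiles obtained from basic ones by finitely many applications of (10).

**Lemma 2.** *If $\varepsilon$ is small enough, then the following holds.*

*(i) There are $a\in(0,1]$ and $c^*$, depending only on $d,\alpha,\beta,C$, with this property. If $\mu$ is uniform, $F\in\mathcal F$, $D=aF$ and $c_0\ge c^*$, then $|D|\le1/4$ and the distribution belongs to $\mathcal P$.*

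*(ii) If the $F_i$ belong to $\mathcal F$, then so does $\Phi_\tau$. Moreover, $\sup|\Phi_\tau-\Phi_{\tau'}|\lesssim|\tau-\tau'|$, and $\nu\Phi_\tau\ge\rho^\beta$ on $S_{z,\rho/8}$.*

*Proof.* We show by induction that there are constants $A_1,A_2,A_3$ such that every $F\in\mathcal F$ has three properties.

1. On $S_{0,1}$, the function $F$, its derivatives up to order $r$ and its Lipschitz constant are bounded by $A_1$.
2. $[F]_\beta\le A_2$ on $\mathbb R^d$.
3. $\lambda\{y\in S_{0,1}:|F(y)|\le u\}\le A_3u^\alpha$ for all $u>0$.

The first two properties hold uniformly for the basic profiles and for $W_\xi$. For the third, cover the zero set of $G_\nu$ by finitely many open cubes on each of which one partial derivative is bounded away from zero. This persists after adding $\varepsilon\Delta_\omega$. So the sublevel sets of these functions in $S_{0,1}$ have measure $\lesssim u$. A basic profile contains at most one copy of such a function, of radius at least $\rho$. Elsewhere it is at least a constant times the $\beta$-th power of the distance to a set of at most $M$ points. Thus the measure in property 3 is $\lesssim\min\{1,u+u^{d/\beta}\}\lesssim u^\alpha$.

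Now let $F$ be given by (10). On $S_{z_i+\xi,2\rho}$ it is a copy of $F_i$ rescaled by $s_i$, or a translate of $V$ if $s_i=0$. Outside the balls $S_{z_i+\xi,s_i}$ it equals $W_\xi$. Rescaling multiplies derivatives of order $j\le\beta$ by $s_i^{\beta-j}\le1$, so property 1 is preserved.

For property 2, consider two points. If both lie in the same ball $S_{z_i+\xi,2\rho}$, use the scale invariance of $[\cdot]_\beta$. If neither lies in a ball $S_{z_i+\xi,\rho}$, use $[W_\xi]_\beta$. Otherwise their distance is at least $\rho$. The derivatives of $F-W_\xi$ of order $r$ are bounded by $2A_1$, so the Hölder quotient is then at most $[W_\xi]_\beta+4A_1/\rho$. We choose $A_2$ at least this large.

For property 3, let $u_0\in(0,\rho^\beta]$ be a lower bound for all $W_\xi$ outside the balls $S_{z_i+\xi,\rho}$. The case $u\ge u_0$ is trivial if $A_3\ge\lambda(S_{0,1})u_0^{-\alpha}$. For $u<u_0$ only these balls contribute. If $u\le s_i^\beta$, the $i$-th ball contributes at most $s_i^dA_3(u/s_i^\beta)^\alpha$. If $u>s_i^\beta$, it contributes at most $\lambda(S_{0,1})u^{d/\beta}$. Both bounds are at most $\rho^{d-\alpha\beta}A_3u^\alpha$, and (9) completes the induction.

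Since $F=V\ge1$ outside $S_{0,1}$, part (i) follows with a small $a$. Even the strong margin condition $\mu\{|D|\le t\}\le c^*t^\alpha$ holds.

In (ii), $\Phi_\tau$ has the form (10) for $\tau\le1$ and is basic for $\tau\ge1$. By property 1 and $\beta\ge1$, the map $(z,s)\mapsto T_{z,s}F$ is Lipschitz in the supremum norm for $s\le1$, uniformly over $\mathcal F$. So is $z\mapsto V_z$. This gives the bound in $\tau$.

Finally, let $y\in S_{z,\rho/8}\subset S_{0,1/8}$. Then $\nu\Phi_\tau(y)=\rho^\beta$ for $\tau\le2$. Also
$$\|y-(1-s)z\|\le(1-s)\|y-z\|+s\|y\|\le\big((1-s)\rho+s\big)/8,$$
so $\nu\Phi_{2+s}(y)=((1-s)\rho+s)^\beta\ge\rho^\beta$. ∎

## 5 Approximation error

A rule with small approximation error must have an expected vote close to zero at points where $D(x)=0$. Analytic continuation spreads this property to points where $D(x)$ is merely small. The use of analytic power functions to exclude unbiased tests is classical, cf. Lehmann [9]. To get the sharp order we continue in the exponent $s$ of the perturbation, which acts on all scales at once.

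We use the following consequence of the two-constants theorem (Ransford [15], Section 4.3). Let $O\subset\mathbb C$ be an open rectangle that contains $0$ and a nondegenerate segment $E$. Then there is $\vartheta\in(0,1)$ such that every bounded holomorphic function $\Psi$ on $O$ satisfies
$$|\Psi(0)|\le\big(\sup_O|\Psi|\big)^{1-\vartheta}\big(\max_E|\Psi|\big)^{\vartheta}.\tag{11}$$

**Lemma 3.** *Let $f\le f_{max}$, $|D|\le1/4$ on $S_{z,h}$, and $0<t\le2^{-\beta-6}$. Put $k=nt^2h^d$ and*
$$D_\omega=D+t\Delta_\omega\big((\cdot-z)/h\big),$$
*with $\omega$ uniform on $\Omega$. There is a constant $c_2$ such that, for every rule and every $x\in S_{z,h/2}$ with $|D(x)|\le t$ and $|v_D(x)|\ge1/2$,*
$$\mathbb E_\omega\left\{|D_\omega(x)|\,\mathbb I_{\{v_{D_\omega}(x)D_\omega(x)<0\}}\right\}\ge t\,e^{-c_2(1+k)}.$$

*Proof.* Put $x'=(x-z)/h$, $\theta=D(x)/t$ and $\omega(s)=(\theta,\theta,s,x')$. Then
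$$\Delta_{\omega(s)}(u)=\theta\chi(u)\big(\|u-x'\|^s-1\big).$$
For $u\ne x'$ this is holomorphic in $s$ on
$$O=\{-1/4<\operatorname{Re}s<\beta+3,\ |\operatorname{Im}s|<1\},$$
and it vanishes at $s=0$. It is dominated by a constant times $\chi(u)\|u-x'\|^{-1/4}$, which is square integrable. By (6) and (7), the function $\Psi(s)=v_{D_{\omega(s)}}(x)$ is holomorphic on $O$ and satisfies
$$|\Psi|\le e^{ck},\qquad|\Psi(0)|=|v_D(x)|\ge1/2 .$$
By (11) there is $s_0\in[\beta+1,\beta+2]$ with $|\Psi(s_0)|\ge e^{-c(1+k)}$. Let $\nu$ be the sign of the real number $\Psi(s_0)$.

By (8), the map $\omega\mapsto v_{D_\omega}(x)$ has Lipschitz constant $\lesssim\sqrt k$ on $\Omega$. Take $\delta=e^{-c'(1+k)}\le1/8$ with a large constant $c'$, and consider the $\omega\in\Omega$ with
$$|\theta_1-\theta|\le\delta,\qquad|s-s_0|\le\delta,\qquad\|y-x'\|\le\delta,\qquad\delta/2\le\nu(\theta_2-\theta)\le\delta .$$
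They have probability $\gtrsim\delta^{d+3}$ and satisfy $\nu v_{D_\omega}(x)>0$. On the other hand, since $s\ge2$,
$$\nu D_\omega(x)=t\nu\big(\theta-\theta_2+\theta_1\|x'-y\|^s\big)\le t(-\delta/2+2\delta^2)\le-t\delta/4 .$$
So the expectation is $\gtrsim t\delta^{d+4}$. ∎

**Proposition 3.** *Let $h=\rho^j$ with an integer $j\ge0$, and let $k=nh^{2\beta+d}$. Every rule satisfies*
$$J^*(g_n)+2e^{c_2(1+k)}I^*(g_n)\gtrsim(k/n)^\kappa .$$

*Proof.* Apply (10) through $j$ generations with $\xi=0$ and all $s_i=\rho$. Choose the $M^j$ profiles of the last generation independently. Each equals $G_{-1}$ with probability $1/2$, and otherwise equals $G_{-1}+\varepsilon\Delta_\omega$ with a uniform $\omega$. Let $F$ be the resulting profile, $D=aF$, and $\mu$ uniform. By Lemma 2 this random distribution belongs to $\mathcal P$.

The last generation occupies $M^j$ disjoint balls $S_{z,h}$. Put $t=a\varepsilon h^\beta$, so that $nt^2h^d\le k$. In each ball consider the points $x=z+hy$ with
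$$y\in S_{0,1/2},\qquad\varepsilon/2\le|G_{-1}(y)|\le\varepsilon .$$
By (9), all these points form a set of measure $\asymp M^jh^d=h^{\alpha\beta}$.

Fix such an $x$ and condition on the profiles in the other balls. Let $i(x)$ be the integrand of $I$, including the indicator of its domain. If the ball of $x$ carries $G_{-1}$, then $t/2\le|D(x)|\le t$. If $|v_D(x)|<1/2$ for this $D$, then $|D(x)|p(x)\ge t/8$. Otherwise Lemma 3 applies, and $p(x)\ge1/2$ on the event in that lemma. In both cases
$$\mathbb E\left\{|D(x)|p(x)+e^{c_2(1+k)}i(x)\right\}\ge t/16 .$$
Integration over $x$ gives the claim, since $th^{\alpha\beta}\asymp(k/n)^\kappa$. ∎

If the approximation error is very small, the price is paid at individual distributions too. Call $(\mu,D)\in\mathcal P$ *interior* if $(\mu,D+\Delta)\in\mathcal P$ whenever $\sup|\Delta|+[\Delta]_1+[\Delta]_\beta$ is small enough.

**Theorem 2.** *For every interior distribution there are $c_3>0$ and $n_1$, depending on it, with the following property. Let $n\ge n_1$, $e^{-n}\le b\le n^{-4}$ and $I^*(g_n)\le b$. Then at this distribution*
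$$J(g_n)\ge\frac14\,\mathbb E\{|D(X)|\,\mathbb I_{\{|D(X)|\le t\}}\}-\sqrt b,\qquad t=c_3\left(\frac{\log(1/b)}{n}\right)^{\beta/(2\beta+d)}.$$

*Proof.* Here constants may depend on the distribution. With a small $\delta>0$ put
$$h=\delta\big(\log(1/b)/n\big)^{1/(2\beta+d)},\qquad t=\delta h^\beta .$$
Cover $\{|D|\le t\}$ by $\lesssim h^{-d}\lesssim n$ balls $S_{z,h/2}$ with centers in this set. For small $\delta$, Lemma 3 applies to each ball, all $(\mu,D_\omega)$ belong to $\mathcal P$, and $e^{c_2nt^2h^d}\le b^{-1/8}$.

Integrate the inequality of Lemma 3 over the points $x$ of one ball that satisfy its hypotheses. The left-hand side becomes at most $2b$. Summing over the balls gives
$$\int_{\{|D|\le t,\ |v|\ge1/2\}}|D|\,d\mu\lesssim n\,b^{7/8}\le b^{5/8}.$$
On the rest of $\{|D|\le t\}$ we have $p\ge1/4$. It remains to subtract $I(g_n)\le b$ from the excess error probability. ∎

*Example.* Let $\alpha=1$, let $\mu$ be uniform, and let $D(x)=a'x_1$ with $a'=\min\{1,C\}/2$. Up to the factor $a'$ this is Example 2 of [5]. The distribution is interior if $c_0\ge2/a'$, since small perturbations keep the slope in $x_1$ above $a'/2$. Hence every rule with $I^*\le n^{-4}$ has estimation error $\gtrsim(\log n/n)^\kappa$ at this linear $D$, for large $n$. The rule of Proposition 1 attains this order.

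## 6 Estimation error

A rule that is usually right must change its vote at $x$ when $D(x)$ moves from a large positive to a large negative value. By (8), the change cannot be abrupt. We therefore spread many such paths evenly over one prior distribution. The argument is modeled on the method of random paths for electrical networks, cf. Lyons and Peres [12].

**Proposition 4.** *There are constants $c_4,c_5\in(0,1]$ with the following property. Suppose that integers $0\le j_0\le j_1$ satisfy*
$$I^*(g_n)+J^*(g_n)\le c_4\rho^{j_0\beta(1+\alpha)},\qquad\sqrt n\,\rho^{j_1(\beta+d/2)}\le c_5 .$$
*Then*
$$J^*(g_n)\gtrsim\frac1{\sqrt n\,\Sigma},\qquad\text{where }\ \Sigma=\sum_{j=j_0}^{j_1}\rho^{j(d/2-\alpha\beta)}.$$

*Proof.* **The prior.** Put $\epsilon_j=0$ for $j<j_0$ and
$$\epsilon_j=\frac{\rho^{j(d/2-\alpha\beta)}}{4\Sigma}+\frac14\mathbb I_{\{j=j_0\}},\qquad j_0\le j\le j_1 .$$
Thus $\sum_j\epsilon_j=1/2$. Consider the $M$-ary tree of depth $j_1+1$. Give each node independent variables $\xi,\iota,\nu,\tau$, uniform on $S_{0,1/32}$, $\{1,\dots,M\}$, $\{-1,1\}$ and $[0,4]$, respectively. Independently, mark each node of depth $j\le j_1$ with probability $\epsilon_j$.

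Profiles are assigned from the leaves to the root. A leaf gets $V$. An unmarked inner node gets (10), formed with its own $\xi$, the profiles of its children and all $s_i=\rho$. A marked node gets $\Phi_\tau$, formed with its own variables and the profiles of its children $i\ne\iota$. Let $F$ be the profile of the root, $D=aF$, and $\mu$ uniform. By Lemma 2 this distribution always belongs to $\mathcal P$.

**The paths.** Let $q_0$ be the root, and let $q_{j+1}$ be the child of $q_j$ selected by its index $\iota$. Write $\xi_j,\iota_j$ for the variables of $q_j$, and put
$$y_j=\sum_{l<j}\rho^l(z_{\iota_l}+\xi_l),\qquad x^*=y_{j_1+2}.$$
For $j_0\le j\le j_1$ define $D^{j,\nu,\tau}$ in the same way as $D$, with one change. The nodes $q_0,\dots,q_{j-1}$ are declared unmarked, and $q_j$ is declared marked with the given values $\nu,\tau$.

On $S_{y_j,\rho^j}$ this function equals $a\rho^{j\beta}\Phi_\tau((\cdot-y_j)/\rho^j)$. Outside this ball it does not depend on $\nu$ or $\tau$. The definitions of $\Phi_0$ and $\Phi_4$ give
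$$D^{j+1,\nu,4}=D^{j,\nu,0}.$$
So for each $\nu$ the pieces join into one continuous path, from $(j,\tau)=(j_1,0)$ to $(j_0,4)$. Since $\|x^*-y_{j+1}\|\le\rho^{j+1}/8$, Lemma 2(ii) gives
$$\nu D^{j,\nu,\tau}(x^*)\gtrsim\rho^{j\beta}.\tag{12}$$
Put $w_{j,\nu}(\tau)=\nu\,v_{D^{j,\nu,\tau}}(x^*)$. By Lemma 2(ii) and (8), this function is Lipschitz with
$$|w_{j,\nu}'(\tau)|\lesssim\sqrt n\,\rho^{j(\beta+d/2)}.\tag{13}$$

**Comparison with the prior.** We claim that, for every measurable $\varphi\ge0$,
$$\mathbb E\int\varphi(D,x)\,\mu(dx)\gtrsim\sum_{j=j_0}^{j_1}\epsilon_j\rho^{j\alpha\beta}\sum_{\nu}\int_0^4\mathbb E\,\varphi(D^{j,\nu,\tau},x^*)\,d\tau.\tag{14}$$
Call a node *first* if it is marked and none of its ancestors is. A given node of depth $j$ is first with probability at least $\epsilon_j/2$. Its profile then occupies a ball of radius $\rho^j$, and the balls of different first nodes are disjoint.

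Given that a node $q$ is first, neither $D$ nor the ball of $q$ depends on the indices $\iota$ of its ancestors. We may therefore also condition on $q_j=q$. Since $q_j$ is uniform over the $M^j$ nodes of depth $j$, the left-hand side of (14) is
$$\gtrsim\sum_jM^j\epsilon_j\sum_\nu\int_0^4\mathbb E\int_{S_{y_j,\rho^j}}\varphi(D^{j,\nu,\tau},x)\,dx\,d\tau .$$
Neither $D^{j,\nu,\tau}$ nor $y_j$ depends on $\xi_{j+1}$. Given all other variables, $x^*$ is uniform on a ball of radius $\rho^{j+1}/32$ inside $S_{y_j,\rho^j}$. So the expectation of the inner integral is $\gtrsim\rho^{jd}\,\mathbb E\varphi(D^{j,\nu,\tau},x^*)$. With (9) this proves (14).

**The ends of the paths.** Apply (14) with $\varphi=|D|p$, keeping only $j=j_0$ and $\tau\in[3,4]$. The paths are constant there, and $w_{j_0,\nu}(4)<1/2$ implies $p(x^*)>1/4$. By (12),
$$\rho^{j_0\beta(1+\alpha)}\sum_\nu\mathbb P\{w_{j_0,\nu}(4)<1/2\}\lesssim I^*(g_n)+J^*(g_n).$$
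If $c_4$ is small, then with probability at least $1/2$ both paths end with $w\ge1/2$.

The two starting functions $D^{j_1,\pm1,0}$ have $L_2(\mu)$ distance $\lesssim\rho^{j_1(\beta+d/2)}$. If $c_5$ is small, (8) gives
$$w_{j_1,1}(0)+w_{j_1,-1}(0)\le1/4 .$$
Hence one of the two paths starts with $w\le1/8$.

**The crossing.** With probability at least $1/2$, the value $w$ therefore crosses the interval $(1/8,1/2)$ along one of the paths. Put
$$\pi_j=\sum_\nu\int_0^4\mathbb P\{0<w_{j,\nu}(\tau)<1/2\}\,d\tau .$$
By (13),
$$\frac3{16}\le\mathbb E\sum_{j,\nu}\int_0^4|w_{j,\nu}'|\,\mathbb I_{\{0<w_{j,\nu}<1/2\}}\,d\tau\lesssim\sqrt n\sum_j\rho^{j(\beta+d/2)}\pi_j .$$
If $0<w_{j,\nu}(\tau)<1/2$, then the expected vote at $x^*$ has the right sign and $p(x^*)>1/4$. Apply (14) to the integrand of $J$ and use (12). This gives
$$J^*(g_n)\gtrsim\sum_j\epsilon_j\rho^{j\beta(1+\alpha)}\pi_j\ge\frac1{4\Sigma}\sum_j\rho^{j(\beta+d/2)}\pi_j\gtrsim\frac1{\sqrt n\,\Sigma}.\qquad∎$$

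*Proof of Theorem 1.* The function $\mathcal J_n$ is nonincreasing. Let $K$ be a large constant.

The upper bound in (a) is Proposition 1 with $m=(Kr_n/b)^{1/\kappa}$. In particular, $\mathcal J_n(b)\lesssim r_n$ for $b\ge r_n$. This is the upper bound in (b), unless $\kappa<1/2$ and $b\ge Kr_n$. In that case use Proposition 2 with $h^{\beta(1+\alpha)}=b/K$, and note that
$$\frac{\alpha\beta-d/2}{\beta(1+\alpha)}=1-\frac1{2\kappa}.$$

For the lower bound in (b) put $b_0=c_4/2$, and let $I^*(g_n)\le b$. All the claimed bounds are at most $r_n\le b$, so we may assume $J^*(g_n)\le b$. Let $j_0$ be the largest integer with $c_4\rho^{j_0\beta(1+\alpha)}\ge2b$. Let $j_1$ be the smallest integer with $\sqrt n\rho^{j_1(\beta+d/2)}\le c_5$. Then $0\le j_0\le j_1$ and
$$\rho^{j_0\beta(1+\alpha)}\asymp b,\qquad\rho^{j_1\beta(1+\alpha)}\asymp r_n .$$
Consequently,
$$\Sigma\lesssim\begin{cases}b^{1/(2\kappa)-1}&\text{if }\kappa<1/2,\\ \log(eb/r_n)&\text{if }\kappa=1/2,\\ r_n^{1/(2\kappa)-1}=n^{-1/2}/r_n&\text{if }\kappa>1/2,\end{cases}$$
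and Proposition 4 gives (b).

For the lower bound in (a) put $u=\log(er_n/b)$. For bounded $u$ it follows from $\mathcal J_n(b)\ge\mathcal J_n(r_n)\gtrsim r_n$. For large $u$ take the smallest $j\ge0$ with $k=n\rho^{j(2\beta+d)}\le u/(2c_2)$. Then $k\asymp\min\{n,u\}$ and
$$e^{c_2(1+k)}b\lesssim e^{-u/2}r_n .$$
Once $u$ exceeds a constant, this term is absorbed by the right-hand side in Proposition 3. Hence $\mathcal J_n(b)\gtrsim(k/n)^\kappa$. ∎

Qiao, Duan and Cheng [14] studied the majority vote of nearest neighbor rules trained on separate samples. They observed that the tuning which makes the vote optimal makes the single voters suboptimal. Theorem 1 shows how much of this loss is unavoidable.

**Corollary.** *Assume (2), and fix a large enough constant $A$. Let $n$ be large, and let $1\le m\le n^{2\beta/d}$ be an integer. Consider the rules $g_n$ for which the majority of $m$ independent copies, with fair tie breaking, has excess error probability at most $A(nm)^{-\kappa}$ on $\mathcal P$. Over these rules,*
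$$\inf_{g_n}\sup_{\mathcal P}\big(\mathbb E\{L(g_n)\}-L^*\big)\asymp\left(\frac{\log(em)}n\right)^\kappa,$$
*with constants that also depend on $A$.*

*Proof.* The upper bound is Proposition 1. Where $p(x)\ge1/2$, the majority also errs with probability at least $1/2$. So each of these rules has $I^*(g_n)\le2Am^{-\kappa}r_n$. If this bound is at most $r_n$, apply Theorem 1(a). Otherwise $m$ is bounded, and Theorem 1(b) applies. ∎

## 7 Conclusion

Under (2) we found the order of the best trade-off between the two errors over all classification rules, apart from one logarithmic gap. The order depends on $d$, $\alpha$ and $\beta$ only through the minimax exponent $\kappa$.

Below the minimax rate the price of a smaller approximation error is logarithmic, whereas the ordinary kernel rule pays a power. Above the minimax rate, a larger approximation error reduces the order of the estimation error if $\kappa<1/2$. If $\kappa>1/2$ it does not, up to a fixed constant level $b_0$.

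The gap concerns $\kappa=1/2$ with $b/r_n\to\infty$, and it remains open. We have not treated the range $\alpha\beta>d$ or densities that are not bounded away from zero.
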